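# ON THE MIN-MAX PRINCIPLE IN $W^{1,p}(M,N)$ AND THE WEAK HOMOTOPY TYPE OF $W^{1,2}(M,N)$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $M,N$ be closed connected Riemannian manifolds and $1<p<\dim M$. We prove that a finite dimensional family in $W^{1,p}(M,N)$ which has bounded energy, but is continuous only in $L^p$, can be replaced by a norm continuous family with an arbitrarily small increase of energy. It follows that the homotopic min-max values of the $p$-energy on this space are the limits of the Ginzburg–Landau ones. Suppose that $p$ is not an integer, or that $p=2$ and $N$ carries no harmonic two-sphere. Then the sublevel sets change weak homotopy type only at energies of stationary $p$-harmonic maps, and every finite homotopic or homological min-max value above the boundary level is such an energy. For $\dim M\ge3$ and every $N$, we also show that each component of $W^{1,2}(M,N)$ is aspherical and we compute its fundamental group.

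**1. Min-max methods in Sobolev spaces of maps.** Harmonic maps are critical points of the Dirichlet energy on $W^{1,2}(M,N)$, and one would like to find the unstable ones by min-max in that space. When $\dim M\ge3$ its elements need not be continuous and the usual charts are lost. Fang [4] gave this difficulty as a first reason for extending the min-max theory of Ghoussoub [5] to continuous functionals on complete metric spaces. His principle applies to the energy, but without a Palais–Smale condition it yields only almost critical sequences. It does not tell whether a min-max value is the energy of a harmonic map.

The successful constructions leave the space. Stern [13], [14] and Karpukhin–Stern [7] apply min-max to a Ginzburg–Landau relaxation on $W^{1,p}(M,\mathbb R^L)$ and pass to the limit with compactness theorems of the kind proved by Lin–Wang [8] and Wang [15]. The resulting values are at most the original ones, and could a priori be smaller. For paths and non-integer $p$, Stern [14] obtains a $p$-harmonic map whose energy lies between the mountain pass value $\gamma_p$ and a relaxed value $\gamma_p^*\le\gamma_p$. On the topological side, the path components of $W^{1,p}(M,N)$ were determined by Hang–Lin [6], following White [16] and Brezis–Li [3]. We know of no computation of its higher homotopy groups for general targets when $p<\dim M$.

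We show here that the relaxation loses nothing, for any number of parameters and any target. Min-max theory can therefore be carried out in $W^{1,p}(M,N)$ itself. The same construction gives the weak homotopy type of $W^{1,2}(M,N)$.

In Section 2 we construct continuous families with sharp control of the energy. In Section 3 we derive the min-max principle and the deformation theorem. In Section 4 we compute homotopy groups.

Throughout, $M$ and $N\subset\mathbb R^L$ are smooth closed connected Riemannian manifolds, $N$ is isometrically embedded, and $1<p<m=\dim M$. We give $X=W^{1,p}(M,N)$ its norm topology and write
$$E(u;A)=\int_A|\nabla u|^p,\qquad E(u)=E(u;M),\qquad X_a=\{u\in X\,;\,E(u)<a\}.$$
By uniform convexity, for $u_k,u\in X$,
$$u_k\to u\text{ in }L^p\ \text{ and }\ \limsup E(u_k)\le E(u)\quad\Longrightarrow\quad u_k\to u\text{ in }X.\tag{1.1}$$

Our basic result plays the role of the interpolation theorems of Almgren–Pitts theory [12], [10], [17], which pass from the flat topology to the mass topology.

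THEOREM 1.1. *For all $n\in\mathbb N$ and $a,\delta>0$ there is $\eta>0$ with the following property. Let $D\subset\mathbb R^n$ be compact and $D_0\subset D$ closed. Let $e:D\to[0,a]$ and $F:D\to L^p(M,\mathbb R^L)$ be continuous. Assume that*

(i) *$F|_{D_0}$ is a continuous map into $X$, and $E(F(t))\le e(t)$ on $D_0$;*

(ii) *for each $t\in D$ there is $v\in X$ with $\|v-F(t)\|_p<\eta$ and $E(v)\le e(t)$.*

*Then there is a continuous map $f:D\to X$, equal to $F$ on $D_0$, such that*
$$\|f(t)-F(t)\|_p\le\delta,\qquad E(f(t))\le e(t)+\delta\qquad\text{for all }t\in D.$$

We use two of the types of families considered in [4], [5].

DEFINITION 1.2. A *homotopic family of dimension $n$* consists of the continuous maps $f:D\to X$ which extend a given continuous $\sigma:D_0\to X$, with $D_0\subset D\subset\mathbb R^n$ as above. Its value is $c=\inf_f\max_DE\circ f$, with $c=\infty$ if the family is empty. Its boundary is $B=\sigma(D_0)$.

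A *homological family* is given by a compact set $B\subset X$ and a nonzero singular class $\xi\in H_n(X,B)$. Its value $c$ is the infimum of $\max_AE$ over the compact sets $A\supset B$ such that $\xi$ comes from $H_n(A,B)$.

In both cases the *boundary level* is $\max_BE$.

Fix a smooth potential $G:\mathbb R^L\to[0,\infty)$ which equals $\operatorname{dist}(\cdot,N)^2$ near $N$, has a positive lower bound outside each neighborhood of $N$, and satisfies $|\nabla G(y)|\le C(1+|y|^{p-1})$. Put
$$E_\varepsilon(u)=\int_M|\nabla u|^p+\varepsilon^{-p}G(u),\qquad u\in W^{1,p}(M,\mathbb R^L).$$

DEFINITION 1.3. We denote by $\mathcal C$ the closed set of all finite limits $\lim E_{\varepsilon_k}(u_k)$, where $\varepsilon_k\to0$ and $u_k$ is a critical point of $E_{\varepsilon_k}$. For a homotopic family, $c_\varepsilon$ is the min-max value of $E_\varepsilon$ over all continuous extensions $D\to W^{1,p}(M,\mathbb R^L)$ of $\sigma$.

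THEOREM 1.4.

(1) *For every homotopic family, $\lim_{\varepsilon\to0}c_\varepsilon=c$.*

(2) *If $a<b$ and $[a,b]\cap\mathcal C=\emptyset$, then the inclusion $X_a\to X_b$ is a weak homotopy equivalence.*

(3) *If the value of a homotopic or homological family is finite and larger than the boundary level, then it belongs to $\mathcal C$.*

Known compactness theorems, recalled in Section 3, then give the following.

COROLLARY 1.5.

(1) *Suppose that $p$ is not an integer, or that $p=2$ and every harmonic map $S^2\to N$ is constant. If no stationary $p$-harmonic map $M\to N$ has energy in $[a,b]$, then $X_a\to X_b$ is a weak homotopy equivalence. Every value as in Theorem 1.4(3) is the energy of a stationary $p$-harmonic map.*

(2) *Suppose that $p=2$ and every stable harmonic map $S^2\to N$ is constant. If the value of a homotopic family of dimension $n$ is finite and larger than the boundary level, then it is the energy of a stationary harmonic map of Morse index at most $n$.*

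Our last theorem describes the topology available for min-max. Its assertions about path components are due to [3], [6], [16].

THEOREM 1.6.

(1) *If $p<2$, then $X$ is weakly contractible.*

(2) *Let $p\ge2$ and assume that $\pi_j(N)=0$ for $2\le j\le\lfloor p\rfloor-1$, which is no restriction when $p<3$. Then the path components of $X$ correspond to the conjugacy classes of homomorphisms $\rho:\pi_1(M)\to\pi_1(N)$. The component of $\rho$ has as fundamental group the centralizer of the image of $\rho$, and its higher homotopy groups vanish.*

For example, $W^{1,2}(M,N)$ is weakly contractible whenever $m\ge3$ and $N$ is simply connected.

**2. Construction of continuous families.** We freeze a family along thin walls which cut $M$ into small boxes. The maps with prescribed values on the walls form a contractible set, and we contract it one box at a time so that the energy hardly rises. No choice of walls suits all members of a family, so the walls must depend on the parameter. The main work is to make neighboring choices compatible.

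Two tools are borrowed. Lemma 2.1 is a form of Luckhaus' lemma [9], and the shrinking of a map inside one box is the "filling a hole" homotopy of Brezis–Li [3].

2.1. *Preliminary.* For maps into $N$ we put
$$|u,v|=\min\{1,\operatorname{dist}_N(u,v)\},\qquad d(u,v)=\big\||u,v|\big\|_{L^p(M)}.$$
On $X$ the distance $d$ is bi-Lipschitz equivalent to the $L^p$ distance. Also $|\nabla|u,v||\le|\nabla u|+|\nabla v|$.

Fix a smooth triangulation of $M$ with barycentric coordinates $b_1,\dots,b_\nu$. The functions $y_\alpha=b_\alpha/\max_\beta b_\beta$ identify $M$, in a bi-Lipschitz way, with a union of $m$-dimensional faces of $[0,1]^\nu$. The Riemannian metric is smooth on each of these faces. Note that a point of $M$ has at most $m$ coordinates in $(0,1)$.

A *grid* consists, for each $\alpha$, of finitely many *cut points* in $(0,1)$ which divide $[0,1]$ into closed intervals shorter than $1/2$. A *cell* is a nonempty set $Q=M\cap\prod_\alpha I_\alpha$, where each $I_\alpha$ is one of these intervals or a cut point. If $m-j$ of the factors are points, then $Q$ has dimension $j$. We write $\partial Q$ for the union of the cells strictly contained in $Q$.

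The *center* $z$ of $Q$ is defined by $z_\alpha=0$ if $0\in I_\alpha$, by $z_\alpha=1$ if $1\in I_\alpha$, and as the midpoint of $I_\alpha$ otherwise. Every $m$-face of $M$ which meets $Q$ contains $z$. Hence $Q$ is the cone over $\partial Q$ with vertex $z$.

Suppose that the intervals defining a $j$-cell $Q$ have lengths comparable to $h$, and that $j>p$. Then the *homogeneous extension* $\bar u$ of $u\in W^{1,p}(\partial Q,N)$, which is constant on rays from $z$, belongs to $W^{1,p}(Q,N)$ and
$$\int_Q|\nabla\bar u|^p\le Ch\int_{\partial Q}|\nabla u|^p.\tag{2.1}$$
We also use the standard consequence of Fubini's theorem that, for almost every position of the cut points, a given Sobolev map restricts to a $W^{1,p}$ map on every cell, with matching traces (see [1], [6], [16]).

LEMMA 2.1. *For all $a,r,\gamma>0$ there is $\eta>0$ with the following property. Let $O\subset M$ be open and let $A\subset O$ satisfy $\operatorname{dist}(A,M\setminus O)\ge r$. Let $u\in W^{1,p}(O,N)$ and $v\in X$ have energies at most $a$, and let $\||u,v|\|_{L^p(O)}\le\eta$. Then there is $w\in X$, equal to $u$ on $A$, such that*
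$$d(w,v)\le\gamma,\qquad|\nabla w|^p\le|\nabla v|^p+1_O|\nabla u|^p+g,\qquad g\ge0,\quad\int_Mg\le\gamma.$$

PROOF. Constants $C$ depend only on $M,N,p$. Let $1/\lambda$ be a large integer and put $\psi=1+|\nabla u|^p+|\nabla v|^p$ on $O$. Consider the grids with cut points in $s_\alpha+\lambda\mathbb Z$, where $s_\alpha\in[\lambda/3,2\lambda/3]$. Averaging over the $s_\alpha$, we find a generic one for which
$$\sum_{Q\subset O}\lambda^{m-\dim Q}\int_Q\psi\le C(1+a),\qquad\sum_{Q\subset O}\lambda^{m-\dim Q}\int_Q|u,v|^p\le C\eta^p.\tag{2.2}$$

Let $\Omega_0$ be the union of the $m$-cells meeting $A$, and $\Omega_{k+1}$ the union of those meeting $\Omega_k$. The $k$-th *layer* is the union of the $m$-cells of $\Omega_{k+1}$ which are not in $\Omega_k$. For small $\lambda$, the first $r/(C\lambda)$ layers lie in $O$, and each cell lies in at most two layers. One of these layers, say the $k$-th, is therefore a set $S$ with
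$$\sum_{Q\subset S}\lambda^{m-\dim Q}\int_Q\psi\le C(1+a)\lambda/r.\tag{2.3}$$
Let $\Omega'$ be the union of the $m$-cells not in $\Omega_{k+1}$. Set $w=u$ on $\Omega_k$ and $w=v$ on $\Omega'$. These two sets are at distance at least $\lambda/C$, so there is a $C/\lambda$-Lipschitz function $\chi:M\to[0,1]$ equal to $1$ on $\Omega_k$ and to $0$ on $\Omega'$.

Let $\ell$ be the largest integer smaller than $p$. On each $\ell$-cell of $S$, the Gagliardo–Nirenberg inequality and (2.2) give $\sup|u,v|\le\lambda$, provided $\eta$ is small in terms of $\lambda$ and $a$. We define $w$ on the remaining cells $Q$ by induction on their dimension.

If $\dim Q\le\ell$, let $w$ be the point at parameter $\chi$ on the short geodesic from $v$ to $u$. Then $|\nabla w|^p\le C\psi$.

If $\dim Q=\ell+1$, put $w(y)=v(z+2(y-z))$ on $z+\frac12(Q-z)$. For $x\in\partial Q$, let $w$ run along the short geodesic from $v(x)$ to $w(x)$ on the segment from $(z+x)/2$ to $x$. The energy of $w$ on $Q$ is at most $C\int_Q\psi+C\lambda\int_{\partial Q}\psi$.

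If $\dim Q\ge\ell+2$, then $\dim Q>p$ and we use the homogeneous extension.

The traces match, so $w\in X$. By (2.1) and (2.3),
$$\operatorname{vol}(S)+E(w;S)\le C(1+a)\lambda/r.$$
Outside $S$ the map $w$ equals $u$ or $v$. Take $g=1_S|\nabla w|^p$, and choose first $\lambda$ and then $\eta$ small. ∎

2.2. *Families on a simplicial complex.* Theorem 1.1 will follow from a discrete statement.

PROPOSITION 2.2. *Let $a>0$, $\Delta\in\mathbb N$ and $\delta_1,\delta_2,\ldots\in(0,1]$. There are positive numbers $\eta_1\ge\eta_2\ge\cdots$ with the following property. Let $K$ be a simplicial complex in which each vertex has at most $\Delta$ neighbors. Give each vertex $i$ a level $k(i)\ge1$ and a map $v_i\in X$ with $E(v_i)\le a$. Assume that each level has finitely many vertices and that, for every edge $ij$,*
$$|k(i)-k(j)|\le1,\qquad d(v_i,v_j)\le\eta_{k(i)}.$$
*Then there is a continuous map $\beta:|K|\to X$ such that, whenever $t$ lies in a closed simplex with vertex $i$,*
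$$d(\beta(t),v_i)\le\delta_{k(i)},\qquad E(\beta(t))\le\max_jE(v_j)+\delta_{k(i)},$$
*where $j$ runs over the vertices at most two edges away from $i$.*

PROOF. Call two vertices *near* if they are joined by a path of at most $m$ edges. Each vertex is near to at most $\Lambda=\Lambda(m,\Delta)$ vertices, itself included. Constants $C$ depend only on $M,N,p,a,\Delta$.

We shall choose positive sequences, indexed by the level, in the order
$$\gamma_k,\quad H_k,\quad\omega_k,\quad\eta_k^{(1)},\ \dots,\ \eta_k^{(m+1)},\quad\eta_k.$$
Each term is taken small with respect to those terms of $(\delta_k)$, and of the earlier sequences, whose indices differ from its own by at most $4m$. This puts finitely many conditions on each term, and none of them involves $K$ or the $v_i$. In estimates about a group of neighboring vertices we omit the index, and $\gamma$ stands for the largest $\gamma_k$ at their levels. We require $H_k\le\gamma_k$, $H_k\to0$, and that $1/(3H_k)$ be a large integer. We write $\omega_i$ for $\omega_{k(i)}$.

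STEP 1: *Choice of the walls.* For a vertex $i$ of level $k$, put
$$\mu_i=\sum_{j\text{ near }i}|\nabla v_j|^p\,d\mathrm{vol},\qquad\phi_i(s)=\frac1{\omega_i}\sum_\alpha\mu_i\big(\{|y_\alpha-s|<\omega_i\}\big).$$
Then $\int_0^1\phi_i\le2\nu\Lambda a$, whatever the value of $\omega_i$.

Call a scale $h=8^{-l}H_k$, $l\ge0$, *bad* if some interval of length $h$ in $[0,1]$ has a subset of measure $h/2$ on which $\phi_i>\gamma_k/h$. Choose one such subset for each bad scale, and remove from it those chosen for smaller scales. What remains has measure at least $h/4$. These remainders are disjoint, and each contributes at least $\gamma_k/4$ to $\int\phi_i$. So there are at most $8\nu\Lambda a/\gamma_k$ bad scales.

Let $h_i$ be the largest scale which is not bad. It has a lower bound depending only on $k$ and not on $\omega_i$. With $\kappa=1/(8\Lambda)$, we may therefore choose $(\omega_k)$ so that
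$$\omega_i\le h_i^2,\qquad\omega_i\le\kappa h_j/10\quad\text{for }j\text{ near }i.$$

Order the vertices so that $h_i$ is non-increasing. For each $i$ in turn, form a set $T_i$ by selecting one point $s$ in each interval $[(3l+1)h_i,(3l+2)h_i]\subset[0,1]$, $l\in\mathbb Z$, subject to two conditions. The first is
$$\phi_i(s)\le\gamma_{k(i)}/h_i.\tag{2.4}$$
The second is that $\operatorname{dist}(s,T_j)\ge\kappa h_i$ for all earlier vertices $j$ near $i$. The first condition excludes at most half of the interval. The second excludes at most a quarter, since the points of $T_j$ are at least $2h_j\ge2h_i$ apart. The selection is thus possible.

For $0<\theta\le1$ and a set $J$ of vertices, define the *walls*
$$W_i(\theta)=\bigcup_\alpha\bigcup_{s\in T_i}\{y\in M\,;\,|y_\alpha-s|<\theta\omega_i\},\qquad W_J(\theta)=\bigcap_{j\in J}W_j(\theta).$$
For a fixed $\alpha$, the slabs belonging to distinct near vertices are disjoint, and they avoid $y_\alpha=0$ and $y_\alpha=1$. Since a point has at most $m$ coordinates in $(0,1)$,
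$$W_J(1)=\emptyset\quad\text{for every connected set }J\text{ of }m+1\text{ vertices.}\tag{2.5}$$
Here connectedness refers to the edges of $K$.

For a simplex $\tau$ let $h_\tau=\min_{i\in\tau}h_i$. The points of $\bigcup_{i\in\tau}T_i$ divide $[0,1]$ into intervals with lengths in $[\kappa h_\tau,4h_\tau]$.

STEP 2: *Compatible values on the walls.* Put $\theta_q=2^{q-m-1}$. For a connected set $J$ of $q$ vertices, $1\le q\le m+1$, let $J^+$ be the union of the connected sets of at most $m+1$ vertices which contain $J$. By downward induction on $q$ we construct $u_J\in X$ such that:

(a) $u_J=u_{J\cup\{j\}}$ on $W_{J\cup\{j\}}(\theta_q)$, whenever $q\le m$ and $j\notin J$ is adjacent to $J$;

(b) $d(u_J,v_i)\le\eta^{(q)}$ for $i\in J$;

(c) $|\nabla u_J|^p\le C\sum_{j\in J^+}|\nabla v_j|^p+g_J$, where $g_J\ge0$ and $\int g_J\le\min_{j\in J^+}\gamma_{k(j)}\omega_j$.

For $q\ge m$, take $u_J=v_i$ with any $i\in J$. By (2.5), condition (a) is then void.

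For $q<m$, let $j$ run over the vertices outside $J$ which are adjacent to $J$, and put
$$O=\bigcup_jW_{J\cup\{j\}}(\theta_{q+1}),\qquad A=\bigcup_jW_{J\cup\{j\}}(\theta_q).$$
Define $u=u_{J\cup\{j\}}$ on $W_{J\cup\{j\}}(\theta_{q+1})$. This is consistent. Indeed, two of these open sets meet in $W_{J\cup\{j,j'\}}(\theta_{q+1})$, where both maps equal $u_{J\cup\{j,j'\}}$ by (a).

The energy of $u$ is at most $C$, and $\operatorname{dist}(A,M\setminus O)$ has a positive lower bound depending only on the levels. Also $u$ is as close to $v_i$, $i\in J$, as we wish, if $\eta^{(q+1)}$ and $\eta$ are small. Lemma 2.1 applied to $u$ and $v_i$ gives $u_J$ with (a) and (b). Since there are only $m$ stages, we may prescribe the errors $g$ in all of them so small that (c) holds.

Write $u_i=u_{\{i\}}$. By (a), $u_i=u_j$ on $W_i(\theta_1)\cap W_j(\theta_1)$ for every edge $ij$. By (c) and (2.4), for $s\in T_i$ and every $\alpha$,
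$$E\big(u_i;\{|y_\alpha-s|<\omega_i\}\big)\le C\gamma\,\omega_i/h_i.\tag{2.6}$$
Summing over the slabs gives $E(u_i;W_i(1))\le C\gamma\,\omega_i/h_i^2\le C\gamma$.

For a simplex $\tau$ and $\theta\le\theta_0$, let
$$\mathcal A_\tau(\theta)=\{v\in X\,;\,v=u_j\text{ on }W_j(\theta)\text{ for all }j\in\tau\}.$$
The maps $u_j$, $j\in\tau$, fit together on $\bigcup_{j\in\tau}W_j(\theta_1)$. One more application of Lemma 2.1, with $v=v_i$ for some $i\in\tau$, gives $U_\tau\in\mathcal A_\tau(\theta_0)$ such that
$$d(U_\tau,v_i)\le\gamma,\qquad E(U_\tau)\le E(v_i)+C\gamma.\tag{2.7}$$

STEP 3: *Contraction with prescribed values on the walls.*

CLAIM. *Let $2^{-\Delta}\theta_0\le\theta\le\theta_0$. There is a continuous map $\mathcal H:[0,1]\times\mathcal A_\tau(\theta)\to\mathcal A_\tau(\theta/2)$ such that $\mathcal H_0v=v$, the map $\mathcal H_1$ is constant, and $E(\mathcal H_tv)\le E(v)+C\gamma$ whenever $E(v)\le a+1$.*

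For each $\alpha$, each $j\in\tau$ and each $s\in T_j$, choose
$$s^-\in(s-\theta\omega_j,\ s-\theta\omega_j/2),\qquad s^+\in(s+\theta\omega_j/2,\ s+\theta\omega_j).$$
By (2.6) and Fubini's theorem, we can make these choices generic for $U_\tau$ and such that
$$\int_{\{y_\alpha=s^\pm\}}|\nabla U_\tau|^p\le C\gamma/h_j\le C\gamma/h_\tau.$$
Remove the intervals $(s^-,s^+)$ from the $\alpha$-th axis. The products of the remaining intervals cut out of $M$ finitely many disjoint $m$-cells $Q$, which we call *boxes*. Their sides are comparable to $h_\tau$, and they miss $\bigcup_{j\in\tau}W_j(\theta/2)$. Every $v\in\mathcal A_\tau(\theta)$ equals $U_\tau$ outside the boxes and near their boundaries.

Let $c_Q$ be the homogeneous extension of $U_\tau|_{\partial Q}$. Since $p<m$, estimate (2.1) gives $E(c_Q;Q)\le C\gamma$. For $v\in\mathcal A_\tau(\theta)$ and $0<r\le1$, define on $Q$
$$S_rv(y)=\begin{cases}v\big(z+(y-z)/r\big)&\text{if }y\in z+r(Q-z),\\ c_Q(y)&\text{otherwise,}\end{cases}$$
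and put $S_0v=c_Q$. These maps belong to $W^{1,p}(Q,N)$ and have the trace of $U_\tau$ on $\partial Q$.

They depend continuously on $(r,v)$. For $r>0$ this is the continuity of dilations in $W^{1,p}$. As $r\to0$, the shrunken copy has volume $O(r^m)$ and energy $O(r^{m-p})$, locally uniformly in $v$. Moreover, the dilation preserves each $m$-face of $M$ meeting $Q$, and the metric of such a face varies by a factor $1+O(h_\tau)$ on $Q$. Hence
$$E(S_rv;Q)\le(1+Ch_\tau)E(v;Q)+C\gamma.\tag{2.8}$$

Let $P$ be the number of boxes. For each box choose $v^Q\in\mathcal A_\tau(\theta)$ such that $E(v^Q;Q)$ is within $\gamma/P$ of the infimum of $E(\cdot\,;Q)$ on $\mathcal A_\tau(\theta)$. The homotopy $\mathcal H$ treats the boxes one after another. In the box $Q$ it moves $v$ to $c_Q$ through the maps $S_rv$, and then $c_Q$ to $v^Q$ through the maps $S_rv^Q$.

The final map does not depend on $v$. At any time, the boxes already treated have raised the energy by at most $\gamma$ in total. The one box being treated raises it by at most $C\gamma$, by (2.8). The claim is proved.

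STEP 4: *Filling the dual cells.* In the barycentric subdivision of $K$, let $\tau^*$ be the union of the simplices given by chains of simplices containing $\tau$. It is the cone, with vertex the barycenter of $\tau$, over
$$\partial\tau^*=\bigcup_{\tau'\supsetneq\tau}\tau'^*.$$
Put $\theta(\tau)=2^{\dim\tau-\Delta-1}\theta_0$. By downward induction on $\dim\tau\le\Delta$, we define $\beta$ on $\tau^*$ with values in $\mathcal A_\tau(\theta(\tau))$.

If $\tau$ is maximal, then $\tau^*$ is a point, which we send to $U_\tau$. Otherwise $\beta$ already maps $\partial\tau^*$ into $\mathcal A_\tau(2\theta(\tau))$, and the claim extends it over the cone. Since $K$ is locally finite, $\beta$ is continuous.

A point $t$ of a closed simplex with vertex $i$ lies in $\tau^*$ for some face $\tau$ of that simplex. By (2.7) and at most $\Delta$ uses of the claim,
$$E(\beta(t))\le\max_jE(v_j)+C\gamma,$$
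where $j$ is at most two edges away from $i$. The function $|\beta(t),U_\tau|$ vanishes on the walls of $\tau$. Poincaré's inequality in the cells between these walls gives $d(\beta(t),U_\tau)\le Ch_\tau$. With (2.7) we get $d(\beta(t),v_i)\le C\gamma$. It remains to take $(\gamma_k)$ so small that these errors are at most $\delta_{k(i)}$. ∎

2.3. *Compact parameter spaces.*

PROOF OF THEOREM 1.1. We may assume $\delta\le1$. For $s>0$, consider the maximal dyadic cubes $q\subset\mathbb R^n$ with
$$\operatorname{diam}q\le\min\{s,\operatorname{dist}(q,D_0)/10\}.$$
Keep those which meet $D$, call them $q_i$, and choose $t_i\in q_i\cap D$. Let $K$ be the nerve of the open concentric cubes $\frac{11}{10}q_i$. As for any Whitney cover, each vertex has at most $\Delta=\Delta(n)$ neighbors. For adjacent $i,j$, the distances from $t_i$ and $t_j$ to $D_0$ differ by a factor less than $2$. A subordinate partition of unity defines a continuous map $\pi:D\setminus D_0\to|K|$.

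Proposition 2.2 also holds with the $L^p$ distance in place of $d$. Let $(\eta_k)$ be given by this version for $a$, $\Delta$ and $\delta_k=\delta/(4k)$. Set $\eta=\min\{\eta_2,\delta\}/4$.

Given $F$ and $e$, choose $r_k>0$ with $r_{k+1}\le r_k/4$ such that
$$\|F(t)-F(t')\|_p\le\min\{\eta_{k+1},\delta\}/4,\qquad|e(t)-e(t')|\le\delta/2\qquad\text{if }|t-t'|\le10r_k.$$
Take $s=r_2$. We assign levels and maps as follows.

If $\operatorname{dist}(t_i,D_0)\ge r_2$, put $k(i)=1$ and $t_i'=t_i$, and let $v_i$ be given by (ii) at $t_i$.

If $r_{k+1}\le\operatorname{dist}(t_i,D_0)<r_k$ with $k\ge2$, put $k(i)=k$, let $t_i'$ be a point of $D_0$ nearest to $t_i$, and put $v_i=F(t_i')$.

Each level is finite. For an edge $ij$ we have $|k(i)-k(j)|\le1$ and $|t_i'-t_j'|\le10r_{k(i)}$. If both levels are at least $2$, then $\|v_i-v_j\|_p\le\eta_{k(i)}$. If not, both are at most $2$, and
$$\|v_i-v_j\|_p\le2\eta+\eta_2/4\le\eta_{k(i)}.$$
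So the proposition provides $\beta$. Define $f=\beta\circ\pi$ on $D\setminus D_0$ and $f=F$ on $D_0$. The vertices $j$ which enter the estimates at $\pi(t)$ satisfy $|t-t_j'|\le10r_1$, and the two required inequalities follow.

Finally, let $t\to t_0\in D_0$ with $t\notin D_0$. The levels of these vertices tend to infinity and $t_j'\to t_0$, so $v_j\to F(t_0)$ in $X$. Thus $f(t)\to F(t_0)$ in $L^p$ and $\limsup E(f(t))\le E(F(t_0))$. By (1.1), $f$ is continuous at $t_0$. ∎

COROLLARY 2.3.

(1) *The space $X$ is locally $n$-connected for every $n$.*

(2) *The value of a homotopic family is unchanged if its members are only required to be continuous in $L^p$.*

(3) *For $u,v\in X$, the mountain pass value between $u$ and $v$ equals the limit, as $\eta\to0$, of $\inf\max_iE(u_i)$ over the finite chains $u=u_0,u_1,\dots,u_l=v$ in $X$ with $\|u_i-u_{i+1}\|_p<\eta$.*

PROOF. For (1), cone off a small sphere around $u$ linearly in $L^p$, apply Theorem 1.1 with $e$ a constant slightly above $E(u)$, and use (1.1). For (2), apply the theorem with $e$ constant. For (3), do the same after interpolating the chain linearly in $L^p$. The opposite inequalities in (2) and (3) are immediate. ∎

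Assertion (3) shows that the two mountain pass energies $\gamma_p^*$ and $\gamma_p$ of [14] are equal.

**3. Structure of the sublevel sets.** We first record two standard facts about the relaxation.

LEMMA 3.1. *Let $a,\eta>0$. For all small $\varepsilon$ the following hold.*

(i) *The $C^1$ functional $E_\varepsilon$ satisfies the Palais–Smale condition on $\{E_\varepsilon\le a\}$.*

(ii) *If $E_\varepsilon(w)\le a$, there is $v\in X$ with $\|v-w\|_p<\eta$ and $E(v)\le E_\varepsilon(w)+\eta$.*

PROOF. If $E_\varepsilon(w)\le a$, the set where $\operatorname{dist}(w,N)\ge r$ has volume at most $C(r)a\varepsilon^p$. By Poincaré's inequality, these sublevel sets are bounded in $W^{1,p}$, uniformly for small $\varepsilon$. The derivative of $E_\varepsilon$ is a compact perturbation of the $p$-Laplacian, so bounded Palais–Smale sequences are precompact. This proves (i).

If (ii) failed for $w_k$ and $\varepsilon_k\to0$, we could assume that $E_{\varepsilon_k}(w_k)$ converges and that $w_k\to v$ weakly in $W^{1,p}$ and strongly in $L^p$. Then $v\in X$ and $E(v)\le\lim E_{\varepsilon_k}(w_k)$, a contradiction. ∎

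PROOF OF THEOREM 1.4. (1) The values $c_\varepsilon$ are non-decreasing as $\varepsilon\downarrow0$, and $c_\varepsilon\le c$ because $E_\varepsilon=E$ on $X$. Suppose that their limit $c'$ is finite.

Given $\delta>0$, let $\eta\le\delta$ be provided by Theorem 1.1 for $n$, $c'+2\delta$ and $\delta$. Take $\varepsilon$ as in Lemma 3.1 for $c'+\delta$ and $\eta$. Choose an extension $F$ of $\sigma$ with $E_\varepsilon\circ F\le c'+\delta$. Theorem 1.1 applies with $e=c'+2\delta$ and gives $c\le c'+3\delta$. Hence $c=c'$.

(2) Let $f:(B^k,S^{k-1})\to(X_b,X_a)$ be continuous, $k\ge0$. We must deform $f$ into $X_a$ within $X_b$, keeping it fixed on $S^{k-1}$. Choose $\delta>0$ such that
$$E\circ f\le b-3\delta,\qquad E\circ f|_{S^{k-1}}\le a-3\delta,\qquad[a-3\delta,b]\cap\mathcal C=\emptyset.$$
Let $\eta\le\delta$ be provided by Theorem 1.1 for $k+1$, $b$ and $\delta$. Take $\varepsilon$ so small that Lemma 3.1 holds for $b$ and $\eta$, and that $E_\varepsilon$ has no critical value in $[a-3\delta,b]$. The latter is possible by the definition of $\mathcal C$.

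The deformation lemma gives a homotopy $F:[0,1]\times B^k\to W^{1,p}(M,\mathbb R^L)$ which starts at $f$, is stationary on $S^{k-1}$, does not increase $E_\varepsilon$, and ends in $\{E_\varepsilon\le a-3\delta\}$. Apply Theorem 1.1 with
$$D_0=(\{0\}\times B^k)\cup([0,1]\times S^{k-1}),\qquad e=E_\varepsilon\circ F+\delta.$$
We obtain a homotopy in $X$ with the same values on $D_0$ and with energy at most $E_\varepsilon\circ F+2\delta$. It stays in $X_b$ and ends in $X_a$.

(3) For a homotopic family, (1) shows that $c_\varepsilon$ exceeds the boundary level for small $\varepsilon$. By Lemma 3.1(i) and the classical min-max principle [5], $c_\varepsilon$ is a critical value of $E_\varepsilon$. So $c\in\mathcal C$.

For a homological family, suppose $c\notin\mathcal C$. By (2), for small $\delta$ the map $H_n(X_{c-\delta},B)\to H_n(X_{c+\delta},B)$ is an isomorphism. Then $\xi$ is represented by a chain in $X_{c-\delta}$. The union of $B$ and the support of this chain contradicts the definition of $c$. ∎

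We now recall the compactness theorems. Let $u_k$ be critical points of $E_{\varepsilon_k}$ with $\varepsilon_k\to0$ and $\sup_kE_{\varepsilon_k}(u_k)<\infty$. In each of the following cases, a subsequence converges in $W^{1,p}$ to a stationary $p$-harmonic map $u\in X$, and $E_{\varepsilon_k}(u_k)\to E(u)$ along it.

(C1) $p$ is not an integer (Wang [15]; see also [13, §7] and [14, §5]).

(C2) $p=2$ and every harmonic map $S^2\to N$ is constant (Lin–Wang [8]).

(C3) $p=2$, every stable harmonic map $S^2\to N$ is constant, and the Morse indices of the $u_k$ are at most $n$. In this case $u$ has Morse index at most $n$ (Karpukhin–Stern [7, §2]).

In each case we take for $G$ the potential of the paper cited. These potentials satisfy our assumptions.

PROOF OF COROLLARY 1.5. In case (1), every element of $\mathcal C$ is the energy of a stationary $p$-harmonic map, by (C1) or (C2). Apply Theorem 1.4.

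In case (2), $E_\varepsilon$ is $C^2$ on a Hilbert space and has Fredholm second derivative. For small $\varepsilon$, the index estimate for homotopic families [5, Chapter 10] gives a critical point at level $c_\varepsilon$ with Morse index at most $n$. Apply (C3) and Theorem 1.4(1). ∎

REMARK 3.2. Karpukhin and Stern [7] take $D=B^{j+1}$, with $\sigma$ the sphere of constant maps given by a nontrivial element of $\pi_j(N)$. Theorem 1.4(1) shows that their min-max energy is, up to normalization, the min-max value of $E$ over norm continuous discs in $W^{1,2}(M,N)$ with this boundary.

**4. Homotopy groups.** We shall repeat the construction of Section 2 in a covering of $N$. There the gluing can be done for maps which are far apart, at the price of losing the energy bound.

4.1. *Equivariant maps.* Assume the hypotheses of Theorem 1.6(2). Let $\tilde M,\tilde N$ be the universal covers and $\Gamma=\pi_1(N)$. Then $\tilde N$ is $(\lfloor p\rfloor-1)$-connected.

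We use the lifting theorem of Pakzad–Rivière [11] and Bethuel–Chiron [2]: for $p\ge2$, a $W^{1,p}$ map from a ball to $N$ has a $W^{1,p}$ lift to $\tilde N$, unique up to the action of $\Gamma$. Continuing local lifts, we see that each $u\in X$ has a lift $\tilde u:\tilde M\to\tilde N$, unique up to $\Gamma$. By uniqueness, $\tilde u$ is equivariant for a homomorphism $\rho:\pi_1(M)\to\Gamma$.

Let $Y_\rho$ be the set of $\rho$-equivariant lifts of elements of $X$. The energy density of a lift is that of its projection. For $\tilde u,\tilde v\in Y_\rho$, the function $|\tilde u,\tilde v|=\min\{1,\operatorname{dist}_{\tilde N}(\tilde u,\tilde v)\}$ descends to $M$, and we define $d(\tilde u,\tilde v)$ as its $L^p$ norm. We give $Y_\rho$ the metric $d(\tilde u,\tilde v)+\|u-v\|_{W^{1,p}}$. Then (1.1) holds in $Y_\rho$, with $d$ in place of the $L^p$ distance.

LEMMA 4.1. *The projection $\bigsqcup_\rho Y_\rho\to X$ is a covering map, and $\Gamma$ acts freely and transitively on its fibers.*

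PROOF. Let $\tilde u\in Y_\rho$ lift $u$, and let $u_k\to u$ in $X$. We show that for large $k$ the map $u_k$ has a lift in $Y_\rho$, and that these lifts can be chosen to converge to $\tilde u$. It suffices to prove this along a subsequence.

Take any lifts $\tilde u_k$. By Poincaré's inequality, on a fixed ball of $\tilde M$ the map $\tilde u_k$ is within bounded $L^p$ distance of some point of $\tilde N$. Since $N$ is compact, we may translate by $\Gamma$ to keep these points bounded. By Rellich's theorem, a subsequence converges almost everywhere on $\tilde M$ to a lift of $u$. After one more translation, this lift is $\tilde u$.

Let $\rho_k$ be the homomorphism of $\tilde u_k$. For $g\in\pi_1(M)$ we have $\rho_k(g)\tilde u_k=\tilde u_k\circ g\to\rho(g)\tilde u$ almost everywhere. The action of $\Gamma$ is free and properly discontinuous, so $\rho_k(g)=\rho(g)$ for large $k$. As $\pi_1(M)$ is finitely generated, $\rho_k=\rho$ for large $k$, and $\tilde u_k\to\tilde u$ in $Y_\rho$.

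Two distinct lifts in $Y_\rho$ of one map are at $d$-distance at least some fixed $c_0>0$. Hence each $v$ near $u$ has exactly one lift $\tilde v\in Y_\rho$ with $d(\tilde v,\tilde u)<c_0/3$. By what we have just proved, $\tilde v$ depends continuously on $v$. The $\Gamma$-translates of this local section are disjoint open sheets which exhaust the preimage of the neighborhood. ∎

We regard elements of $Y_\rho$ as sections of the flat bundle $\tilde M\times_\rho\tilde N\to M$. Over a cell, a section is a map into $\tilde N$, well defined up to an isometry. The proofs of Lemma 2.1 and Proposition 2.2 use the target only through the function $|u,v|$, short geodesics, and changes of variable within a cell. Both statements therefore hold for sections, with the same proofs.

LEMMA 4.2. *Let $u$ be a $W^{1,p}$ section over an open set $O\subset M$, and let $A$ have compact closure in $O$. Then some $w\in Y_\rho$ equals $u$ on $A$. In particular $Y_\rho\ne\emptyset$.*

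PROOF. Choose a fine grid, generic for $u$, such that the $m$-cells meeting $A$ lie in $O$. Put $w=u$ on these cells, and define $w$ arbitrarily at the other vertices. We extend $w$ over the remaining $j$-cells $Q$ by induction on $j$.

If $j\le\lfloor p\rfloor$, then $w|_{\partial Q}$ is continuous, because $j-1<p$. It is null-homotopic, because $\tilde N$ is $(\lfloor p\rfloor-1)$-connected. On a collar of $\partial Q$, join it by short geodesics to a uniformly close Lipschitz map. Extend the latter to a Lipschitz map on the rest of $Q$.

If $j>\lfloor p\rfloor$, then $j>p$ and we use the homogeneous extension. ∎

4.2. *Weak contractibility.*

PROPOSITION 4.3. *Each $Y_\rho$ is weakly contractible.*

PROOF. Let $f:S^{n-1}\to Y_\rho$ be continuous, $n\ge1$. We extend it over $B^n$. Take $D=B^n$, $D_0=S^{n-1}$ and a number $a>\max E\circ f$. Let $(\eta_k)$ be given by Proposition 2.2 for $a$, $\Delta(n)$ and $\delta_k=1/k$. Choose $r_k$ with $r_{k+1}\le r_k/4$ such that $d(f(t),f(t'))\le\eta_k$ whenever $|t-t'|\le10r_k$.

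Define $K$, $\pi$, the levels and the points $t_i'$ as in the proof of Theorem 1.1. Put $v_i=f(t_i')$ if $k(i)\ge2$. For the finitely many vertices of level $1$, let $v_i$ be any value of $f$. All hypotheses of Proposition 2.2 hold, except for the closeness of $v_i$ and $v_j$ on edges having a vertex of level $1$.

We go through the proof of that proposition. Step 1 does not use closeness.

In Step 2, call a connected set $J$ *regular* if $J^+$ contains no vertex of level $1$. Call a simplex regular if each of its vertices is. Connected supersets of a regular set, with at most $m+1$ elements, are regular. Hence $u_J$ and $U_\tau$ can be constructed for regular $J$ and $\tau$ exactly as before, with the same estimates. For the finitely many other $J$ and $\tau$, we use Lemma 4.2 in place of Lemma 2.1. We then still have property (a) and $U_\tau\in\mathcal A_\tau(\theta_0)$.

Only these two facts are needed for the existence and continuity of the maps in Steps 3 and 4. We thus obtain a continuous map $\beta:|K|\to Y_\rho$ which satisfies the estimates of Proposition 2.2 outside a finite subcomplex. As at the end of the proof of Theorem 1.1, these estimates and (1.1) show that $\beta\circ\pi$ extends $f$ continuously. ∎

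PROOF OF THEOREM 1.6. (2) By Lemma 4.2 and Proposition 4.3, the spaces $Y_\rho$ are the path components of the covering in Lemma 4.1, and they are weakly contractible. An element $\gamma\in\Gamma$ carries $Y_\rho$ onto $Y_{\gamma\rho\gamma^{-1}}$. So the path components of $X$ correspond to conjugacy classes of homomorphisms. The component of $\rho$ has universal cover $Y_\rho$, and the deck group is the centralizer of the image of $\rho$.

(1) If $p<2$, the proof of Lemma 4.2 requires only that the target be connected. Lemma 4.2 and Proposition 4.3 then apply to $X$ itself. ∎

REMARK 4.4. Three matters are not settled here. Our constants depend on the number of parameters, so we do not show that $X$ is an absolute neighborhood retract, and we do not treat the cohomotopic families of [4], whose members may be infinite dimensional. For integer $p$ and a general target, Theorem 1.4 gives only $c\in\mathcal C$, and part of this energy may concentrate in the limit. Finally, for $p\ge3$ we determine the weak homotopy type only under the hypothesis of Theorem 1.6(2).
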